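\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\oF}{\overline{F}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\large Exact Worst-Case Tail Asymptotics of Fractional Brownian Motion\\
over Weibull-Type Stopping Times}

\medskip Claude. Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} Let $X$ be a fractional Brownian motion with Hurst index $H\ne1/2$, and let $T$ be a randomised stopping time for the entire past of $X$, with a prescribed Weibull-type distribution of shape $p$. For every $p>0$ we find the exact asymptotics, as $x\to\infty$, of the largest possible value of $\pk{\sup_{[0,T]}X\ge x}$. If $H>1/2$, there is a critical shape $p_H<1$ above which this value is asymptotically the same as for arbitrary random times. Below $p_H$, and for all $p$ if $H<1/2$, the exponent has a larger leading constant and a second term involving the first zero of the Airy function.

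\section{Introduction}

A positive risk with distribution function $F$ is of Weibull-type if
\begin{equation}\label{Weib}
\oF(t)=1-F(t)\sim g(t)\exp(-Lt^p),\qquad t\to\infty,
\end{equation}
where $L,p>0$ and $g$ is regularly varying with index $\alpha\in\mathbb R$. Let $X_t$, $t\in\mathbb R$, be a fractional Brownian motion with variance $|t|^{2H}$, $0<H<1$. If $T\sim F$ is independent of $X$, then $\sup_{[0,T]}X$ is distributed as the product $T^H\sup_{[0,1]}X$. From this identity Arendarczyk and D\c{e}bicki (2011) obtained the exact tail of the supremum when $g$ is a power function. That tail is again of Weibull-type.

Hashorva and Weng (2014) extended the underlying product formula to ultimately monotone regularly varying $g$, and to a form of dependence that leaves the exponent unchanged. They applied it to the Brownian supremum over $[0,T]$. They also pointed out that their dependence model is restrictive, and showed by a Gaussian example that other models change the exponent.

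A time horizon typically depends on a process by reacting to its past, as when a position is closed or a contract is surrendered. Then $T$ is a stopping time and the product representation is lost. We ask how large the tail of the supremum can be under such dependence. Let $\F_t$, $t\ge0$, be the augmented filtration generated by $X_s$, $-\infty<s\le t$, and by an independent randomisation, and set
\[
V(x)=\sup\Bigl\{\mathbb P\bigl\{\sup_{0\le t\le T}X_t\ge x\bigr\}:\ T\sim F\text{ is an }(\F_t)\text{-stopping time}\Bigr\}.
\]
We determine $V(x)$ up to a factor $1+o(1)$ for all $H\ne1/2$ and all $F$ satisfying \eqref{Weib}. The answer has the form
\begin{equation}\label{form}
V(x)\sim Cx^{e_1}g\bigl(x^{\frac2{p+2H}}\bigr)^{e_2}
\exp\Bigl(-c_0x^{\frac{2p}{p+2H}}-c_1x^{\frac{2p}{3(p+2H)}}\Bigr),\qquad 0<e_2<1.
\end{equation}
All constants are identified. One has $c_1>0$ precisely when $p$ lies below a threshold $p_H$, which is infinite for $H<1/2$.

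For Brownian motion, optimal stopping with a prescribed law of $T$ is studied in Beiglb\"ock et al.\ (2018). It is linked to the inverse first-passage problem, see Anulova (1980), Ekstr\"om and Janson (2016) and, for large times and the exponential law, Berestycki et al.\ (2025). These works use the Markov property. Our process is neither Markov nor a semimartingale, and we know of no earlier result giving even $c_0$ for $p<p_H$.

Our proofs work with the martingale that predicts $X$ at the most likely crossing time, cf.\ Gripenberg and Norros (1996). Several ideas come from other problems. Concave majorants play a similar role in Bovier and Kurkova (2004) and Mallein (2015). Airy asymptotics near curved barriers are found in Groeneboom (1989) and Ferrari and Spohn (2005), and our Lemma \ref{airy} adapts the spectral argument of Maillard and Zeitouni (2016). The upper bound is an integrated form of the duality in Ekstr\"om and Janson (2016). A difficulty specific to our problem is that different crossing times have different predictors, all of which must be served by one stopping rule.

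Section 2 states the results and Section 3 contains two applications. The proofs are collected in Section 4.

\section{Main Results}

Throughout, $H\ne1/2$ and \eqref{Weib} holds. The variance of $\E[X_1|\F_s]$ is
\[
A(s)=1-\nu(1-s)^{2H},\quad 0\le s\le1,\qquad
\nu=\frac{\Gamma(2H)\sin(\pi H)}{\Gamma(H+1/2)^2}\in(0,1).
\]
Letters $a$ and $s$ with the same index or accent are always related by $a=A(s)$. Define $r$ on $[1-\nu,1]$ by $r(A(s))=s^p$, and put
\[
p_H=\max_{0<s<1}\frac{\log A(s)}{\log s}\quad\text{if }H>1/2,\qquad p_H=\infty\quad\text{if }H<1/2.
\]
For $H>1/2$ the ratio tends to zero at both ends and $A(s)>s$, so $0<p_H<1$.

Suppose first that $p<p_H$. Let $v=\sqrt{2r'}$ and $q=H+p/2$. Let $a_0$ be the smallest root of $ar'(a)=r(a)$ in $(1-\nu,1)$, and let $[a_0,\bar a)$ be the largest interval starting at $a_0$ on which $v'<0$. On this interval set
\begin{gather*}
y(a)=a_0v(a_0)+\int_{a_0}^av(u)\dd u+(1-a)v(a),\qquad
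\lambda(a)=r(a)+(1-a)r'(a),\\
\beta(a)=qv(a)y(a)-p\lambda(a).
\end{gather*}
By Lemma \ref{geo} there is a unique $a_1\in(a_0,\bar a)$ such that
\[
\lambda(a_1)=1\quad\text{if }H>1/2,\qquad \beta(a_1)=0\quad\text{if }H<1/2.
\]
We write $y,\lambda,\beta$ for the values at $a_1$, and $v_i=v(a_i)$, $\rho=v_1/v_0\in(0,1)$.

Let $-\omega=-2.338\ldots$ be the largest zero of $\Ai$, and put $\iota=1/\Ai'(-\omega)$ and $\kappa=|2v'|^{1/3}$. Define
\begin{gather*}
\ell(a)=\log\frac{\iota\,\kappa(a)^{3/2}}{\sqrt{2\pi a_0\kappa(a_0)}\,v(a)^2r(a)^{\alpha/p}},\qquad
\mu=\frac{\omega v_1}2\int_{a_0}^{a_1}\frac{\kappa(a)^2}{v(a)}\dd a,\\
C_0=\frac{\iota v_1r(a_1)^{\alpha/p}}{\sqrt{2\pi(1-a_1)}\,\kappa(a_1)^2}
\exp\Bigl(\rho\ell(a_0)+v_1\int_{a_0}^{a_1}\frac{\ell'(a)}{v(a)}\dd a\Bigr).
\end{gather*}
The level $x$ enters through
\begin{equation}\label{U}
\tau=\Bigl(\frac{x^2}{Ly^2}\Bigr)^{\frac1{p+2H}},\qquad N=L\tau^p,\qquad
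U=C_0\,g(\tau)^{1-\rho}N^{\frac{1-5\rho}6}\exp\bigl(-\lambda N-\mu N^{1/3}\bigr).
\end{equation}
Finally, $\mathcal H_{2H}=\lim_{S\to\infty}S^{-1}\E\exp\bigl(\sup_{[0,S]}(\sqrt2X_t-t^{2H})\bigr)$ is the Pickands constant.

\begin{theo}\label{th1}
i) If $H<1/2$, then for every $p>0$, as $x\to\infty$,
\[
V(x)\sim\mathcal H_{2H}\Bigl(\frac{v_1^2N}2\Bigr)^{\frac1{2H}}
\Bigl(\frac{2\pi}{N\gamma^{\rho}(\gamma+v_0v_1\varsigma^2)^{1-\rho}}\Bigr)^{\frac12}U,
\]
where
\[
\gamma=qy\Bigl(\frac{qy}{1-a_1}+(q-p)v_1\Bigr)>0,\qquad
\varsigma^2=\frac{H\nu(H-\frac12)^2}{(1-H)(1-s_0)^{2-2H}}-\frac{H^2\bigl(1-\nu(1-s_0)^{2H-1}\bigr)^2}{a_0}.
\]
ii) If $H>1/2$ and $p<p_H$, then $\beta>0$ and
\[
V(x)\sim(p+\beta)\Bigl(\frac Up\Bigr)^{\frac p{p+\beta}}\Bigl(\frac{\oF(\tau)}\beta\Bigr)^{\frac\beta{p+\beta}}.
\]
\end{theo}

\begin{theo}\label{th2}
Let $H>1/2$ and $p\ge p_H$. With $\tau=(x^2/(2L))^{1/(p+2H)}$ and $N=L\tau^p$,
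\begin{equation}\label{free}
V(x)\sim(p+2H)\Bigl(\frac{\delta}{2p\sqrt{\pi N}}\Bigr)^{\frac p{p+2H}}
\Bigl(\frac{g(\tau)}{2H}\Bigr)^{\frac{2H}{p+2H}}e^{-N},
\end{equation}
where $\delta=1$ if $p>p_H$ and $\delta=1/2$ if $p=p_H$.
\end{theo}

The two theorems give \eqref{form}. Since $\mu>0$, they also show when the closure property of the independent case persists.

\begin{cor}
For $H\ne1/2$, the function $V$ has asymptotics of the form \eqref{Weib} if and only if $H>1/2$ and $p\ge p_H$.
\end{cor}

{\bf Remarks:} a) The nearly optimal stopping times that we construct depend on $x$. For $p<p_H$ they stop when a forecast of $X_\tau$ falls below a barrier. The paths that reach $x$ do so near time $\tau$, and their forecast runs along the barrier during $[s_0\tau,s_1\tau]$.\\
b) For $H<1/2$ we have $\lambda>1$. Thus $V(x)$ is exponentially smaller than the probability that the horizon lasts until the typical crossing time.\\
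c) The case $H=1/2$, where $\nu=1$, is not covered. For stopping times that observe $X$ only from time $0$ onwards our formulas are upper bounds; we do not claim that they are sharp in that smaller class.

\medskip
{\bf Example.} Let $H=1/4$ and let $F$ be the unit exponential law. Then $\nu\approx0.835$, $r(a)=1-(1-a)^2/\nu^2$ and $a_0=\sqrt{1-\nu^2}$. One finds $a_1\approx0.834$, $\lambda\approx1.040$, $y\approx1.420$ and $\rho\approx0.608$. Hence
\[
V(x)\sim Cx^{e_1}\exp\bigl(-c_0x^{4/3}-c_1x^{4/9}\bigr),\qquad e_1\approx1.55,\quad c_0\approx0.652,\quad c_1\approx0.586.
\]
The coefficient of $x^{4/3}$ is about $1.191$ for an independent horizon, and about $0.630$ for the worst horizon that may look into the future.

\section{Applications}

The first application measures what is gained by looking into the future. Let $V^*(x)$ be defined as $V(x)$, but with the supremum taken over all random times $T\sim F$, arbitrarily dependent on $X$.

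\begin{theo}\label{ap}
Let $H\ne1/2$. As $x\to\infty$, the ratio $V(x)/V^*(x)$ tends to $1$ if $p>p_H$ and to $2^{-p/(p+2H)}$ if $p=p_H$. If $p<p_H$, then
\[
\frac{\log V(x)}{\log V^*(x)}\to\lambda\Bigl(\frac2{y^2}\Bigr)^{\frac p{p+2H}}>1.
\]
\end{theo}

The second application concerns fractional Laplace motion $X_{T_t}$, whose clock $T_t$ is an independent Gamma process; see Arendarczyk and D\c{e}bicki (2011) for its extremes. Suppose instead that the clock is any increasing family of stopping times such that $T_t$ is Gamma distributed with shape $t$ and scale $1$. Then
\[
\mathbb P\Bigl\{\sup_{0\le u\le t}X_{T_u}\ge x\Bigr\}\le V(x),\qquad\text{with } p=L=1,\quad g(u)=u^{t-1}/\Gamma(t).
\]
For $H<1/2$ this bound is evaluated by Theorem \ref{th1}. For $H>1/2$ it is evaluated by Theorem \ref{th2}, because $p_H<1$. Its exponent is then $(x^2/2)^{1/(1+2H)}$, whereas the exponent under independence is larger by the factor $(1+2H)(2H)^{-2H/(1+2H)}$.

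\section{Proofs}

We write $n=\sqrt N$ and $\Psi$ for the standard normal tail. The positive constants $c,C$ may change from line to line.

Call $T$ \emph{admissible} if $\pk{T>t}\le\oF(t)$ for all $t\ge0$. A randomised quantile transform turns an admissible stopping time into a larger stopping time with law $F$. Hence $V$ is also the supremum over admissible stopping times. We replace $X_t$ by $\tau^{-H}X_{\tau t}$ and $T$ by $T/\tau$. The level becomes $ny$, and on $[0,1]$ admissibility reads $\pk{T>s}\le m(a):=\oF(\tau s)$. By \eqref{Weib},
\begin{equation}\label{m}
\log m(a)=-Nr(a)+O(\log N),\qquad m(a)\sim g(\tau)r(a)^{\alpha/p}e^{-Nr(a)}.
\end{equation}
The first relation is uniform on $[1-\nu,1]$, the second on compact subsets of $(1-\nu,1]$.

We use the representation of Mandelbrot and Van Ness (1968),
\[
X_t=\int_{-\infty}^tK(t,u)\dd W_u,\qquad K(t,u)=\sqrt{2H\nu}\,\bigl[(t-u)^{H-\frac12}-(-u)_+^{H-\frac12}\bigr].
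\]
The processes $X$ and $W$ have the same past at each $t\ge0$, see Pipiras and Taqqu (2002). Extend $A$ to $s<0$ by $A(s)=\int_{-\infty}^sK(1,u)^2\dd u$. Then $M_a=\int_{-\infty}^sK(1,u)\dd W_u$, $0\le a\le1$, is a standard Brownian motion with $M_1=X_1$. For $0\le s<1$ put
\[
D(a)=\int_{-\infty}^sK(1,u)\,\partial_tK(1,u)\dd u=H\bigl(1-\nu(1-s)^{2H-1}\bigr).
\]

\begin{lem}\label{geo}
Let $p<p_H$. Then $a_0$ and $a_1$ are well defined, and on $[a_0,\bar a)$
\begin{equation}\label{der}
\frac{\mathrm d\lambda}{\mathrm dy}=v,\qquad
\frac{\mathrm d\beta}{\mathrm dy}=\frac{qy(a)}{1-a}+(q-p)v>0,\qquad
\frac{\beta(a)}{v(a)}=Hv(a)-\int_{a_0}^aD\dd v.
\end{equation}
If $H>1/2$ then $\beta(a)>0$, and if $H<1/2$ then $\lambda>1$. Let $\hat r$ equal $r$ on $[a_0,a_1]$ and be continued to $[0,1]$ by its tangents. Then $y^2<2\lambda$ and
\begin{equation}\label{gap}
\hat r(a)-r(a)\ge c\,\mathrm{dist}(a,[a_0,a_1])^2(1-s),\qquad 0\le s\le1.
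\end{equation}
If $p>p_H$, then $a-r(a)\ge c(1-s)$. If $p=p_H$, then $r(a_0)=a_0$ and $a-r(a)\ge c(a-a_0)^2(1-s)$.
\end{lem}

\textsc{Proof.} We have $v^2=\frac p{H\nu}s^{p-1}(1-s)^{1-2H}$, so $r''$ has the sign of $(p-1)(1-s)+(2H-1)s$. The function $e(a)=ar'(a)-r(a)$ is positive just to the right of $1-\nu$, and $e'=ar''$.

For $H<1/2$, $e$ either decreases, or first increases and then decreases, and $e(1)=-1$. So it has a single zero $a_0$, and $r''<0$ on $[a_0,1)$.

For $H>1/2$, $r(a)<a$ holds on $[1-\nu,1)$ exactly when $p>p_H$. If $p\le p_H$, then $e$ first decreases and then increases to $+\infty$. As $r(a)/a$ reaches $1$ before $a=1$, the function $e$ has two zeros. The first one satisfies $r''(a_0)<0$ and $r(a_0)\ge a_0$, with equality exactly when $p=p_H$. Since $a-r(a)\sim p(1-s)$ as $s\to1$, the last two claims follow.

Now let $p<p_H$. The relations $y'=(1-a)v'$ and $\lambda'=(1-a)vv'$ give the two derivatives in \eqref{der}, and positivity follows from $y(a)>(1-a)v(a)$. Both sides of the third identity equal $Hv_0$ at $a_0$. Their derivatives agree because $H(1-a)+pr/v^2=H-D$. For $H>1/2$ we have $D>0$, whence $\beta(a)>0$.

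For $H<1/2$, $\beta(a)$ decreases from $Hv_0^2$ to $-p$, while $\lambda(a)$ decreases to $1$. For $H>1/2$, the function $r+(1-a)r'$ exceeds $1$ at $a_0$, decreases up to $\bar a$, and then increases to $1$. This gives $a_1$ in both cases.

Inequality \eqref{gap} follows from $e>0$ on $(1-\nu,a_0)$ and $r''<0$ on $[a_0,\bar a)$. For $H>1/2$ we use in addition that $\hat r-r$ is concave on $[\bar a,1]$ and is asymptotic to $p(1-s)$ at $1$. Finally, $y=\int_0^1\sqrt{2\hat r'}$ and $\lambda=\int_0^1\hat r'$, so $y^2<2\lambda$ by the Cauchy--Schwarz inequality. \QED

Let $\psi(\xi)=\iota\Ai(\xi-\omega)$. This is the normalised ground state of $\mathcal L=-\partial_\xi^2+\xi-\omega$ in $L^2(0,\infty)$ with the Dirichlet condition. We have $\mathcal L\psi=0$ and $\psi'(0)=1$, and the spectral gap exceeds $1$.

\begin{lem}\label{airy}
On an interval $[0,l]$, $l\le2$, let $k$ be smooth with $c\le n^{-1/3}k\le C$ and $|k'/k|\le C$. Let $\phi$ be the Feynman--Kac solution of
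\[
\phi_u=\tfrac12\phi_{zz}-\tfrac12k(u)^3\bigl(1+O(1/n)\bigr)z\phi\quad(z>0),\qquad \phi(u,0)=0,\qquad\phi(0,z)=w_0(k(0)z),
\]
where $0\le w_0(\xi)\le Ce^{C\xi}$. All data may depend on $n$. Write
\[
\phi(u,z)=\bigl(k(u)/k(0)\bigr)^{1/2}\exp\Bigl(-\frac\omega2\int_0^uk^2\Bigr)w(u,k(u)z).
\]
a) If $un^{2/3}$ is bounded, then $w(u,\xi)\le Ce^{C\xi}$ and $\phi_z(u,0)\le Cu^{-1/2}$.\\
b) If $un^{2/3}\to\infty$, then $w(u,\xi)=\langle w_0,\psi\rangle\psi(\xi)+o(1)\xi e^{-j\xi}$ uniformly in $\xi>0$, for each fixed $j$.
\end{lem}

\textsc{Proof.} Part a) follows by dropping the potential. In b) we may omit the factor $1+O(1/n)$, by comparison with the solutions for $(1\pm C/n)k$.

Consider a time step of length $\Delta/k^2$, with $\Delta$ large and fixed. During this step $k$ changes by a factor $1+o(1)$. Up to a dilation by $1+o(1)$, the function $w$ therefore evolves by the kernel
\[
e^{\omega\Delta/2+o(1)}\,p^0_\Delta(\xi,\xi')\,\E\exp\Bigl(-\frac{1+o(1)}2\int_0^\Delta\mathcal B_u\dd u\Bigr).
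\]
Here $p^0$ is the heat kernel killed at $0$, and $\mathcal B$ is the Brownian bridge from $\xi$ to $\xi'$ conditioned to stay positive. As $\mathcal B$ stochastically dominates the unconditioned bridge, the kernel is at most $C\xi\xi'e^{-\Delta(\xi+\xi')/5}$. It converges to the kernel of $e^{-\Delta\mathcal L/2}$, locally uniformly on $[0,\infty)^2$ after division by $\xi\xi'$. Consequently, after one step $\|w\|\le C$ and $\langle w,\psi\rangle=\langle w_0,\psi\rangle+o(1)$.

From then on $w$ is smooth, decays exponentially together with its derivatives, and solves
\[
w_u=-\tfrac12k^2\mathcal Lw-(k'/k)\bigl(\xi\partial_\xi+\tfrac12\bigr)w.
\]
The operator $\xi\partial_\xi+\frac12$ is antisymmetric. With $d=\|w-\langle w,\psi\rangle\psi\|$ we obtain
\[
(\|w\|^2)'\le-k^2d^2,\qquad|\langle w,\psi\rangle'|\le Cd,\qquad (d^2)'\le-k^2d^2+Cd.
\]
Thus $d(u)\le C\exp(-cn^{2/3}u)+Cn^{-2/3}$, and $\langle w,\psi\rangle$ changes by $O(n^{-2/3})$ in total. So $w-\langle w_0,\psi\rangle\psi\to0$ in $L^2$ one step before time $u$. Applying the kernel once more proves b). \QED

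We next solve a constrained stopping problem for $M$. Let $p<p_H$. Until the end of the proof of Proposition \ref{key}, $a_1$ may be any point of a compact subset of $(a_0,\bar a)$, and the estimates are uniform in that point. Put $k=n^{1/3}\kappa$ and $k_i=k(a_i)$. Near $[a_0,a_1]$ define the barrier $b$ by
\[
b(a_0)=nv_0a_0+\frac{\ell(a_0)-\log(N^{5/6}g(\tau))}{nv_0},\qquad b'=nv+\frac{\ell'-\omega k^2/2}{nv}.
\]
Then $b''=-k^3/2+o(1)$ and $\frac12(b'^2+\omega k^2)=Nr'+\ell'+o(1)$. By \eqref{m}, uniformly in $a$,
\begin{equation}\label{cal}
\exp\Bigl(-\frac{b(a_0)^2}{2a_0}-\frac12\int_{a_0}^a(b'^2+\omega k^2)\Bigr)\sim m(a)\frac{\sqrt{2\pi a_0k_0}\,Nv(a)^2}{\iota k(a)^{3/2}}.
\end{equation}

Fix a large $S$ and put $a'=a_0-2S/k_0^2$, $a''=a_1+2S/k_1^2$. The symbol $\ve_S$ denotes quantities that do not depend on $N$ and tend to $0$ as $S\to\infty$. For $a\ge a_1$ let
\[
\tM_a=M_a-b(a_1)-nv_1(a-a_1),\qquad
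\W_a=\frac{k_1^2}{\iota Nv_1^2m(a_1)}\exp\Bigl(nv_1\tM_a+\frac{Nv_1^2}2(a-a_1)\Bigr).
\]
The process $\W$ is a martingale. It defines the finite measure $\Q_T[\,\cdot\,]=\E[\,\cdot\;\W_1;T>s'']$.

Let $Y$ be a Wiener integral over $(-\infty,s']$ that is independent of $M_{a'}$ and whose variance converges. For a positive function $\Phi$ with Lipschitz logarithm, put $\|\Phi\|=\lim(\E\Phi(Y)^{1/\rho})^\rho$. For a bounded sequence of constants $\chi_0$ and a fixed smooth function $\chi$, put
\begin{equation}\label{R}
R=\chi_0\bigl(M_{a'}-b(a')\bigr)+\int_{a'}^{a''}\chi\dd(M-b).
\end{equation}

\begin{prop}\label{key}
a) With the supremum taken over stopping times admissible on $[0,s'']$,
\[
\limsup_{N\to\infty}\sup_T\Q_T[\Phi(Y)e^R]\le(1+\ve_S)\|\Phi\|,
\]
where $\ve_S$ depends only on $S$.\\
b) Given $Y$ and $\Phi$, there are stopping times $T$, admissible on $[0,s'']$, such that
\[
\liminf_{N\to\infty}\Q_T[\Phi(Y)]\ge(1-\ve_S)\|\Phi\|,\qquad\limsup_{N\to\infty}\Q_T\{|\tM_{a''}|>2S/k_1\}\le\ve_S.
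\]
\end{prop}

\textsc{Proof.} We may assume $\|\Phi\|=1$. We absorb $\Phi$ and $R$ into the distance from the barrier. With $\sigma=1+\chi/(nv_1)$, let
\[
Z_{a'}=\Bigl(1+\frac{\chi_0}{nv_1}\Bigr)\bigl(M_{a'}-b(a')\bigr)+\frac{\log\Phi(Y)}{nv_1},\qquad \mathrm dZ_a=\sigma(a)\dd(M_a-b(a)).
\]
Put $\tilde v=b'/\sigma$, so that $\tilde v=b'+O(1)$ and $\tilde v'=-k^3/2+O(1)$. Put also
\[
e_S=e^{-\omega S-S^3/3},\qquad j_S=\iota^{-1}e_S\int_0^\infty e^{S\xi}\psi(\xi)\dd\xi.
\]
The identity $\int_{\mathbb R}e^{Su}\Ai(u)\dd u=e^{S^3/3}$ shows that $j_S\to1$. Applied with $S\pm S^{-1/2}$, it also shows that the measure $e_Se^{S\xi}\psi(\xi)\dd\xi$ gives mass at most $\ve_S$ to $\{|\xi-S^2|>S\}$.

\emph{The two end points.} On $[a_1,a'']$ we have $nv_1-b'(a)=k_1^3(a-a_1)/2+o(1)$. Hence $\frac12\int_{a_1}^{a''}(b'-nv_1)^2\to S^3/3$, and \eqref{cal} gives
\begin{equation}\label{exit}
\W_{a''}\Phi(Y)e^R=c_Ne^{nv_1Z_{a''}},\qquad c_Nm(a'')\sim\frac{e_Sk_1^2}{\iota Nv_1^2},\qquad nv_1-\tilde v(a'')\sim Sk_1,
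\end{equation}
with $c_N$ deterministic. On $[a',a_0]$ we have $b'-b/a=k_0^3(a_0-a)/2+o(1)$. Since $(b^2/a)'=b'^2-(b'-b/a)^2$,
\[
\frac{b(a')^2}{2a'}=\frac{b(a_0)^2}{2a_0}-\frac12\int_{a'}^{a_0}b'^2+\frac{S^3}3+o(1).
\]
Given $Y$, the variable $Z_{a'}$ is Gaussian. The shift by $\log\Phi(Y)/(nv_1)$ contributes the factor $\Phi(Y)^{1/\rho+o(1)}$ to its density near $0$. Averaging over $Y$ and using \eqref{cal}, the density of $Z_{a'}$ at $z>0$ is
\begin{equation}\label{entry}
m(a')\frac{e_SNv_0^2}{\iota k_0}e^{-\tilde v(a')z}w_0(k_0z),\qquad w_0(\xi)\to e^{S\xi}\ \text{locally uniformly},\quad w_0(\xi)\le Ce^{(S+1)\xi}.
\end{equation}
The tail $\pk{Z_{a'}>z}$ has the same form, divided by $nv_0$.

By Girsanov's theorem, the law of $Z$ on an interval $[a,\tilde a]$ has density
\begin{equation}\label{gir}
\exp\Bigl(\tilde v(a)Z_a-\tilde v(\tilde a)Z_{\tilde a}-\frac12\int_a^{\tilde a}b'^2+\int_a^{\tilde a}\tilde v'(u)Z_u\dd u\Bigr)
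\end{equation}
with respect to the driftless law. After the time change $\int\sigma^2$, Lemma \ref{airy} applies to the last term in either direction of time.

\emph{Proof of a).} For $z>0$ let
\[
h(a,z)=nv_1c_N\E\bigl[e^{nv_1Z_{a''}};\ Z>0\text{ on }[a,a'']\bigm|Z_a=z\bigr],
\]
and for real $z$ let $\mathcal U(a,z)=\int_0^{z^+}h(a,u)\dd u$. The operator $\partial_a+\frac12\sigma^2\partial_z^2-\sigma b'\partial_z$ annihilates $h$, and $h(a,0)=0$. It therefore maps $\mathcal U$ to $\frac12\sigma^2h_z(a,0)1_{\{z>0\}}$. For $a<a''$ the function $\mathcal U\ge0$ is $C^1$ with locally bounded $\mathcal U_{zz}$, and $\mathcal U(a'',z)=c_N(e^{nv_1z}-1)^+$. It\^o's formula, optional stopping and Fatou's lemma yield
\begin{equation}\label{dual}
\Q_T[\Phi(Y)e^R]\le c_Nm(a'')+\int_0^\infty h(a',z)\pk{Z_{a'}>z}\dd z+\frac12\int_{a'}^{a''}\sigma(a)^2h_z(a,0)m(a)\dd a.
\end{equation}
The right side does not involve $T$, and its first term tends to $0$ by \eqref{exit}. If $(a''-a)n^{2/3}\to\infty$, then \eqref{cal}, \eqref{exit}, \eqref{gir} and Lemma \ref{airy} b) give
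\[
h(a,z)=\frac{v_1k(a)^2}{nv(a)^2m(a)}e^{\tilde v(a)z}\bigl(j_S\psi(\xi)+o(1)\xi e^{-(S+2)\xi}\bigr),\qquad \xi=k(a)z.
\]
By \eqref{entry} the second term of \eqref{dual} tends to $\rho j_S^2$. The third term has density $j_Sv_1|v'|/v^2+o(1)$ for these $a$. By Lemma \ref{airy} a), the range $a''-a\le Cn^{-2/3}$ contributes $O(k_1/n)$. Hence the third term tends to $j_Sv_1(1/v_1-1/v_0)=(1-\rho)j_S$. Since $j_S\to1$, this proves a).

\emph{Proof of b).} Take $R=0$, and first consider $Z$ killed at $0$ from time $a'$ onwards. If $(a-a')n^{2/3}\to\infty$, then by \eqref{cal}, \eqref{entry}, \eqref{gir} and Lemma \ref{airy} b) its density at time $a$ is
\begin{equation}\label{fwd}
m(a)\frac{Nv(a)^2}{k(a)}e^{-b'(a)z}\bigl(j_S\psi(\xi)+o(1)\xi e^{-(S+2)\xi}\bigr),\qquad\xi=k(a)z.
\end{equation}
The surviving mass is thus $(j_S+o(1))m(a)$. By \eqref{exit}, the expectation of $c_Ne^{nv_1Z_{a''}}$ on survival tends to $j_S^2$.

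Choose $\ve_S>0$ with $(1-\ve_S)j_S<1$, and let $a^\circ=a'+C_1n^{-2/3}$ with $C_1$ large. Stop at time $0$ with probability $\ve_S$, independently of $X$. Otherwise stop as soon as
\begin{itemize}
\item[(1)] $m(a)\exp(nv_0M_a-Nv_0^2a/2)\le1$, for $1-\nu\le a\le a'$;
\item[(2)] $Z_a\le n^{-1}\log^2N$, for $a'\le a\le a^\circ$;
\item[(3)] $Z_a\le0$, for $a^\circ\le a\le a''$.
\end{itemize}
This rule is admissible for large $N$. On the first interval this is Markov's inequality. On the second, the density of the survivors is at most $N^Cm(a)e^{-cnz}$ by Lemma \ref{airy} a). On the third it follows from \eqref{fwd}, provided $C_1$ is large.

It remains to see that (1) and (2) cost little. If $B$ is a Brownian motion, or a standard Brownian bridge on an interval of length bounded away from $0$, then Brownian scaling gives
\begin{equation}\label{par}
\pk{|B_u|\ge cn(u+Sn^{-2/3})^2\text{ for some }u}\le\ve_S+o(1).
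\end{equation}
By \eqref{m} and \eqref{gap}, condition (1) forces $M_a-nv_0a\le-cn(a_0-a)^2$. Further,
\[
M_{a'}-nv_0a'=Z_{a'}-\frac{S^2+o(1)}{k_0}-\frac{\log\Phi(Y)}{nv_1}.
\]
So if $|k_0Z_{a'}-S^2|\le S$ and $|Y|\le\log N$, condition (1) forces the event in \eqref{par} for the time-reversed bridge of $M$ on $[0,a']$. This bridge and $Y$ are jointly independent of $M_{a'}$. By the Cauchy--Schwarz inequality, (1) therefore lowers $e_S\langle w_0,\psi\rangle$ by at most $\ve_S+o(1)$.

Rule (2) removes only those additional paths for which $\min_{[a',a^\circ]}k_0Z$ lies in $(0,o(1))$. The corresponding function $w$ at time $a^\circ$ tends to $0$ pointwise and is bounded by $Ce^{C\xi}$. Applying Lemma \ref{airy} b) to the two removed parts gives the first claim.

Finally, $\tM_{a''}=Z_{a''}-(S^2+o(1))/k_1-\log\Phi(Y)/(nv_1)$. By \eqref{exit} and \eqref{fwd},
\[
\Q_T\bigl[\Phi(Y);\,|k_1Z_{a''}-S^2|>S\bigr]\le\ve_S+o(1).
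\]
By a), $\Q_T[\Phi(Y)^{\pm1}]\le C$. The second claim follows by the Cauchy--Schwarz inequality. \QED

Applying part a) to $\pm jR$ with $j$ arbitrarily large, we see that
\begin{equation}\label{frozen}
R\to0\text{ in }\Q_T\text{-measure, with bounded exponential moments, uniformly in admissible }T.
\end{equation}
The same holds for $\tM_{a''}$, which is of the form \eqref{R} up to a deterministic $o(1)$.

\medskip
\textsc{Proof of Theorem} \ref{th1}. We begin with two steps common to both parts.

\emph{Conditioning on the past.} Fix $s_3\in(s_1,1)$ and let $s\in[s'',s_3]$. For $t$ near $1$ write $X_t=\hat X_t+G_t$ with $\hat X_t=\E[X_t|\F_s]$. The process $G$ is independent of $\F_s$ and has variance $\sigma_t^2=\nu(t-s)^{2H}$. The process $\hat X$ is smooth. By the Borell--TIS inequality, it and its first three derivatives are bounded by $Cn$ outside an event of probability $e^{-(\lambda+1)N}$. We discard this event.

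Let $\hat v=\sqrt{2\hat r'}$ and set
\[
\hat x(t)=\int_{-\infty}^sK(t,u)K(1,u)\hat v(A(u))\dd u,\qquad
\theta_t=\frac{y-\hat x(t)}{\sigma_t^2},\qquad J(t)=\frac{\theta_t^2\sigma_t^2}2,\qquad\Delta_t=\hat X_t-n\hat x(t).
\]
Then $\theta_1=v_1$ and $\hat x'(1)=v_1D(a)-\int_{a_0}^{a_1}D\dd v$. By \eqref{der},
\begin{equation}\label{slope}
-J'(1)=v_1\hat x'(1)+v_1^2(H-D(a))=\beta.
\end{equation}
For every real $\eta$,
\begin{equation}\label{cond}
\pk{X_t\ge ny+\eta\mid\F_s}\le\frac C{\sqrt{2\pi}\,\sigma_t\theta_tn}\exp\bigl(-NJ(t)+n\theta_t(\Delta_t-\eta)\bigr),
\end{equation}
and there is asymptotic equality with $C=1$ if $\Delta_t-\eta\to0$. We have $\Delta_1=\tM_a+d_N$, where $d_N=b(a_1)-n\int_0^{a_1}\hat v=o(1)$. The definitions of $b$, $\W$ and $U$ give
\begin{equation}\label{UW}
\frac{\exp(-NJ(1)+nv_1\Delta_1)}{\sqrt{2\pi(1-a_1)}\,v_1n}\sim U\W_a.
\end{equation}

Take $s=s''$, and let $Y=\int_{-\infty}^{s'}\partial_tK(1,u)\dd W_u-D(a')M_{a'}/a'$. This variable is independent of $M_{a'}$, and its variance tends to the expression defining $\varsigma^2$. The derivative of $\Delta_t$ at $t=1$ satisfies
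\begin{equation}\label{YR}
\Delta_1'=Y+R+o(1),
\end{equation}
where $R$ is as in \eqref{R} with $\chi_0=D(a')/a'$ and $\chi=\partial_tK/K$. The error is deterministic; it is small because $b(a)-n\int_0^a\hat v$ has size and total variation $O(n^{-1/3})$ on $[a',a'']$. The second derivative $\Delta_1''$ has a decomposition of the same kind. By Proposition \ref{key} a), both derivatives have bounded exponential moments under $\Q_T$, uniformly in $T$.

\emph{Localisation.} We use two facts about a centred stationary Gaussian process with covariance $e^{-|t|^{2H}}$, see Piterbarg (1996), Section D. As $f\to\infty$, it exceeds $f$ on an interval of length $l\le1$ with probability
\begin{equation}\label{pick}
O(\Psi(f))\ \text{ if }lf^{1/H}\text{ is bounded},\qquad(1+o(1))\mathcal H_{2H}lf^{1/H}\Psi(f)\ \text{ if }lf^{1/H}\to\infty.
\end{equation}
The correlation of $G_t/\sigma_t$ is $1-(1+o(1))|t-t'|^{2H}/(2\sigma_1^2)$ as $t,t'\to1$. By Slepian's inequality, \eqref{pick} applies to it after a linear time change.

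Let $l_N=\min(N^{-1},N^{-1/(2H)})$. The boundary $f(t)=(ny-\hat X_t)/\sigma_t$ is $O(n)$ and varies by $O(1/n)$ on $[1,1+l_N]$. Hence the conditional probability of reaching $ny$ on this block is at most $C\Psi(f(1))\le CU\W_{a''}$.

The times $t$ for which $yt^{-q}=y(a(t))$ with some $a(t)\in(a_0,\bar a)$ form an interval $(t_-,t_+)$ containing $1$. Let $U_t$ be given by the formula for $U$ with $\tau t$ and $a(t)$ in place of $\tau$ and $a_1$. By self-similarity, the block estimate and Proposition \ref{key} a),
\begin{equation}\label{block}
\mathbb P\Bigl\{T\ge t,\ \sup_{[t,t+l_N]}X\ge ny\Bigr\}\le CU_t+e^{-(\lambda+1)N}
\end{equation}
uniformly in admissible $T$ and locally uniformly in $t\in(t_-,t_+)$. With $I(t)=t^p\lambda(a(t))$, we get from \eqref{U} and \eqref{der}
\begin{equation}\label{I}
\log(U_t/U_{t'})=-N\bigl(I(t)-I(t')\bigr)+O\bigl(1+N^{1/3}|t-t'|\bigr),\qquad I'(t)=-t^{p-1}\beta(a(t)).
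\end{equation}
In particular $y^2/(2t_-^{2H})=I(t_-)>\lambda$. By the Borell--TIS inequality, crossings before $t_-+c$ are negligible for small $c$.

\medskip
\emph{Proof of i).} Here $I$ has its unique minimum at $1$, and $I''(1)=\gamma>0$ by \eqref{der}. Since $t_+^p=I(t_+)>\lambda$, the event $\{T\ge t_+-c\}$ is negligible as well. Put
\[
P_N=\mathcal H_{2H}(v_1^2N/2)^{1/(2H)}U/n,\qquad E_\Lambda=[1-\Lambda/n,1+\Lambda/n].
\]
Summing \eqref{block} over blocks shows that crossings outside $E_\Lambda$ and before $T$ have probability at most $(Ce^{-c\Lambda^2}+o(1))P_N$.

We next show that
\begin{equation}\label{J2}
J''(1)\to\gamma_1:=\gamma+v_0v_1\varsigma^2\qquad\text{for }s=s''.
\end{equation}
By continuity it suffices to compute $J''(1)$ for $s=s_1$. Consider
\[
\mathcal Y_t(u_0,u_1)=\Bigl(2u_0^p\int_{-\infty}^{u_0}K(t,u)^2\dd u\Bigr)^{\frac12}+\int_{u_0}^{u_1}K(t,u)\sqrt{2pu^{p-1}}\dd u+\bigl(2(I(t)-u_1^p)\nu(t-u_1)^{2H}\bigr)^{\frac12}.
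\]
By scaling, $\mathcal Y_t=y$ at the point $(ts_0,tA^{-1}(a(t)))$. Its partial derivative in $u_i$ is
\[
\frac{(-1)^i}{2\vartheta_i}\Bigl(\sqrt{2pu_i^{p-1}}-\vartheta_iK(t,u_i)\Bigr)^2,\qquad
\vartheta_0^2=\frac{2u_0^p}{\int_{-\infty}^{u_0}K(t,u)^2\dd u},\quad
\vartheta_1^2=\frac{2(I(t)-u_1^p)}{\nu(t-u_1)^{2H}},
\]
and both squares vanish at that point. Hence $\mathcal Y_t(s_0,s_1)=y+O(|t-1|^3)$. Expanding the $L^2$-norm, the first two terms of $\mathcal Y_t(s_0,s_1)$ add up to $\hat x(t)+\frac12v_0\varsigma^2(t-1)^2+O(|t-1|^3)$. Solving for $I(t)$ gives
\[
I(t)=s_1^p+J(t)-\tfrac12v_0v_1\varsigma^2(t-1)^2+O(|t-1|^3),
\]
which proves \eqref{J2}.

Suppose that $f\sim nv_1\sigma_1$ on $E_\Lambda$. Divide $E_\Lambda$ into intervals of length $N^{-e}$, where $1<e<1/(2H)$, separated by gaps of length $N^{-e}/\log N$. On each piece $f$ varies by $o(1/n)$, so \eqref{pick} applies. For $t,t'$ in different intervals, the variance of $G_t/\sigma_t+G_{t'}/\sigma_{t'}$ is at most $4-cN^{-2He}/\log N$, and its expected supremum is $O(N^{-He})$. By the Borell--TIS inequality, a crossing in both intervals has probability at most $\exp(-\frac12\min f^2-N^c)$. Bonferroni's inequalities give
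\[
\mathbb P\Bigl\{\sup_{E_\Lambda}X\ge ny\Bigm|\F_s\Bigr\}\sim\mathcal H_{2H}(v_1^2N/2)^{1/(2H)}\int_{E_\Lambda}\Psi(f(t))\dd t.
\]
Without the assumption on $f$, the block estimate gives the same expression as an upper bound, up to a constant factor.

Put $t=1+z/n$ in \eqref{cond} and expand, using $J'(1)=0$ and \eqref{UW}. For all $s\in[s'',s_3]$ we obtain
\begin{equation}\label{dom}
\mathbb P\Bigl\{\sup_{E_\Lambda}X\ge ny\Bigm|\F_s\Bigr\}\le C_\Lambda P_N\W_a\exp\bigl(C_\Lambda(|\Delta_1|+|\Delta_1'|)\bigr).
\end{equation}
If $s=s''$, $\Delta_1\to0$ and $\Delta_1',\Delta_1''$ stay bounded, the left side is asymptotic to
\[
P_N\W_{a''}\Phi_\Lambda(\Delta_1'),\qquad\Phi_\Lambda(u)=\int_{-\Lambda}^\Lambda e^{-\gamma_1z^2/2+v_1zu}\dd z.
\]
Note that $\log\Phi_\Lambda$ is Lipschitz. By \eqref{frozen} and \eqref{YR}, with \eqref{dom} providing uniform integrability,
\begin{equation}\label{win}
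\mathbb P\Bigl\{T>s'',\ \sup_{E_\Lambda}X\ge ny\Bigr\}=P_N\bigl(\Q_T[\Phi_\Lambda(Y)]+o(1)\bigr)
\end{equation}
uniformly in admissible $T$. Since $v_1^2/\rho=v_0v_1$, a Gaussian integration gives
\[
\lim_{\Lambda\to\infty}\|\Phi_\Lambda\|=\sqrt{2\pi/\gamma_1}\,\bigl(1-v_0v_1\varsigma^2/\gamma_1\bigr)^{-\rho/2}=\sqrt{2\pi}\,\gamma^{-\rho/2}\gamma_1^{-(1-\rho)/2}.
\]
The upper bound follows from Proposition \ref{key} a) on letting $N$, $S$ and $\Lambda$ tend to infinity, in this order.

For the lower bound take the rule of Proposition \ref{key} b) with $\Phi=\Phi_\Lambda$. After $s''$,
\begin{equation}\label{rule}
\text{stop as soon as }\ \W_am(a)\le2.
\end{equation}
As $\Q_T[1]\le2$, this is admissible by Markov's inequality. By \eqref{m} and \eqref{gap}, stopping requires
\begin{equation}\label{kill}
\tM_a\le-cn(a-a_1)^2(1-s)+O(n^{-1}\log N).
\end{equation}
Since $\lambda>1$, we can choose $s_3<1<t_3$ with $\hat r(a_3)>t_3^p$. Use \eqref{rule} until $s_3$. At $s_3$ stop if $\W_{a_3}\oF(\tau t_3)\le2$, and otherwise continue until $t_3$. The resulting $T$ is admissible.

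Under $\Q_T$, the process $\tM$ is a Brownian motion after $a''$, and the increment of $\Delta_1'$ between $s''$ and $s_3$ is centred Gaussian and independent of $\F_{s''}$. By Proposition \ref{key} b), \eqref{par} and \eqref{kill}, we have $\Q_T\{T\le s_3\}\le\ve_S+o(1)$. By \eqref{dom} with $s=s_3$ and the Cauchy--Schwarz inequality, replacing $\{T>s''\}$ by $\{T=t_3\}$ in \eqref{win} costs at most $(\ve_S+o(1))P_N$ for fixed $\Lambda$. This proves i).

\medskip
\emph{Proof of ii).} Define $z_N=O(N^{1/3})$ by $\beta Ue^{\beta z_N}=p\oF(\tau)e^{-pz_N}$, and put $\tU=Ue^{\beta z_N}$. The claim is that $V(x)\sim(1+\beta/p)\tU$.

From now on we use $\tau(1+z_N/N)$ as the unit of time, and redefine $\tau$, $N$ and $U$ accordingly. This multiplies $U$ by $e^{-pz_N+o(1)}$. The level becomes $x_*=ny+\eta$ with $nv_1\eta=-qv_1yz_N+o(1)$. Thus, for fixed $z$,
\begin{equation}\label{new}
Ue^{-nv_1\eta}\sim\tU,\qquad\oF(\tau(1+z/N))\sim(\beta/p)\tU e^{-pz}.
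\end{equation}
By \eqref{block} and \eqref{I}, where now $I'<0$, a crossing before $\min(T,1-\Lambda/N)$ has probability at most $(Ce^{-c\Lambda}+o(1))\tU$.

Let $\zeta=nv_1(x_*-X_1)/\beta$. By \eqref{cond}, \eqref{UW} and \eqref{frozen},
\begin{equation}\label{zeta}
\pk{\zeta\le z\mid\F_{s''}}\le C\tU e^{\beta z}\W_{a''},\qquad\pk{T>s'',\zeta\le z}=\tU e^{\beta z}\bigl(\Q_T[1]+o(1)\bigr).
\end{equation}
The first relation holds for all $z$. The second holds for fixed $z$, uniformly in admissible $T$. With $s=s''$, regression on $G_1$ gives
\[
G_t=\Bigl(1+(t-1)\frac{H-D(a'')}{1-a''}+O(|t-1|^{2H})\Bigr)G_1+G_t^\perp.
\]
The variable $\Theta=n\sup_{|t-1|\le\Lambda/N}|G_t^\perp|$ is independent of $\F_{s''}$ and $X_1$. Since $nN^{-H}\to0$, we have $\E e^{j\Theta}\to1$ for all $j$. We may also discard the event $|G_1|>Cn$, and then $n|X_t-X_1|\le C\Lambda+\Theta$ on this window.

By \eqref{zeta}, for large $\Lambda'$ a crossing in the window with $T>s''$ and $\zeta>\Lambda'$ has probability $o(\tU)$. On $\{T>s'',|\zeta|\le\Lambda'\}$, outside an event of probability $o(\tU)$, we have $\Theta=o(1)$ and $|\Delta_1|+|\Delta_1'|\le\sqrt n$. There $G_1\sim nv_1(1-a'')$, and \eqref{slope} gives
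\begin{equation}\label{line}
nv_1(X_{1+z/N}-x_*)=\beta(z-\zeta)+o(1),\qquad|z|\le\Lambda.
\end{equation}
So, by \eqref{zeta} and Proposition \ref{key} a), a crossing before $\min(T,1)$ has probability at most $(1+\ve_S+Ce^{-c\Lambda}+o(1))\tU$. Adding $\pk{T>1}\le\oF(\tau)\sim(\beta/p)\tU$ proves the upper bound.

For the lower bound take the rule of Proposition \ref{key} b) with $\Phi=1$. After an additional independent stop at time $0$, we may assume that $1-2\ve\le\Q_T[1]\le1-\ve$, where $\ve>0$ is arbitrarily small if $S$ is large. Continue with \eqref{rule} until $s_*=1-N^{-1}\log^2N$.

If $\zeta$ is bounded, then $\tM_1=\eta-d_N+O(1/n)=O(n^{-1}\log N)$ by \eqref{new}, because $\log U=-N+nv_1d_N+O(\log N)$. Given $\F_{s''}$ and $\zeta$, the process $\tM$ is a Brownian bridge on $[a'',1]$. Suppose that $|\tM_{a''}|\le2S/k_1$. Then \eqref{kill} occurs before $s_*$ with conditional probability at most $\ve_S+o(1)$. Away from $a=1$ this follows from \eqref{par}. Near $a=1$ the centred bridge is at most a tight random multiple of $(1-s)^{H'}$, where $1/2<H'<H$. This is $o(n(1-s))$ for $s\le s_*$.

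Define $z_1$ by $e^{\beta z_1}=1+\beta/p$. At time $s_*$ stop unless $\hat\zeta=\E[\zeta|\F_{s_*}]\le z_1$. Afterwards stop when $X\ge x_*$, and at the latest at $1+(z_1+1)/N$.

The difference $\zeta-\hat\zeta$ is centred Gaussian and independent of $\F_{s_*}$, and its variance is $O(N(1-s_*)^{2H})=o(1)$. Hence $\pk{T>s'',\hat\zeta\le z}\le2\pk{T>s'',\zeta\le z}$ for all $z$. By \eqref{zeta}, on $\{T>s''\}$ the events $\{\hat\zeta\le z_1\}$ and $\{\zeta\le z_1\}$ thus differ by probability $o(\tU)$. By \eqref{zeta} and \eqref{line}, locally uniformly in $z$,
\[
\pk{T>1+z/N}\le(1-\ve)\tU\bigl(e^{\beta z_1}-e^{\beta z}\bigr)^++o(\tU).
\]
Since $1+\beta/p-e^{\beta z}\le(\beta/p)e^{-pz}$, relation \eqref{new} shows that $T$ is admissible from time $1-\Lambda/N$ onwards. On $[s_*,1-\Lambda/N]$ it is admissible for large $\Lambda$, because $\pk{T>s_*}\le C\tU$. By \eqref{zeta} and \eqref{line}, the level is reached by time $T$ with probability at least $(1-2\ve-\ve_S-o(1))\tU e^{\beta z_1}$. This proves ii). \QED

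\textsc{Proof of Theorem} \ref{th2}. We repeat the proof of Theorem \ref{th1} ii) without the barrier $b$, taking
\[
y=v_1=\sqrt2,\qquad\beta=2H,\qquad U=\delta\Psi(\sqrt{2N}),\qquad\tM_a=M_a-\sqrt2na.
\]
Now $z_N=O(\log N)$, relation \eqref{new} holds as before, and \eqref{free} again reads $V(x)\sim(1+\beta/p)\tU$.

For $H>1/2$ one has $\pk{\sup_{[0,1]}X>f}\sim\Psi(f)$, see Piterbarg (1996), Theorem D.3. Hence a crossing before $1-\Lambda/N$ has probability at most $Ce^{-c\Lambda}\tU$. Regressing $X_t$ on $X_1$ gives \eqref{line} and the bound for $\zeta>\Lambda'$, with no condition on $T$.

Let $E$ be the whole space if $p>p_H$, and $E=\{\tM_{a_0}\ge-n^{-1/2}\}$ if $p=p_H$. Given a bounded $\zeta$, the process $\tM$ is a Brownian bridge from $0$ to $O(n^{-1}\log N)$. Therefore
\[
\pk{E,\ \zeta\le z}\sim\tU e^{\beta z}.
\]
This replaces the second relation in \eqref{zeta}. If $p=p_H$, then $r(a_0)=a_0$, so for admissible $T$
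\[
\pk{T>s_0,\ E^c,\ \zeta\le z}\le m(a_0)\exp\bigl(-N(1-a_0)-c\sqrt n\bigr)=o(\tU).
\]
The upper bound follows as before.

For the lower bound stop at time $0$ with a small probability $\ve$. Until $s_*$, stop as soon as $m(a)\exp(\sqrt2nM_a-Na)\le1$. This is admissible by Markov's inequality, and it requires
\[
\tM_a\le-n(a-r(a))/\sqrt2+O(n^{-1}\log N).
\]
Given a bounded $\zeta$, this happens on $E$ with probability $o(1)$. Indeed, we can use the last two claims of Lemma \ref{geo} and the previous estimate near $a=1$. For $p=p_H$ we use in addition that a Brownian bridge which is non-negative at $a_0$ is almost surely positive in a neighbourhood of $a_0$. If $p=p_H$, stop also at $s_0$ on $E^c$. From $s_*$ onwards use the same final rule as before. \QED

\textsc{Proof of Theorem} \ref{ap}. Let $\tau$ and $N$ be as in Theorem \ref{th2}. For every random time $T\sim F$, in the original units,
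\[
\mathbb P\Bigl\{\sup_{[0,T]}X\ge x\Bigr\}\le\oF(t)+\mathbb P\Bigl\{\sup_{[0,t]}X\ge x\Bigr\},\qquad t>0.
\]
A comonotone coupling of $T$ and $X_\tau$ gives $V^*(x)\ge\min(\oF(\tau),\Psi(x/\tau^H))$. With $t=\tau$ and the Borell--TIS inequality we get $\log V^*(x)\sim-N$ for every $H$. For $p<p_H$ the claim now follows from Theorem \ref{th1}, since $\lambda\ge1$ and $y^2<2\lambda$.

Let $H>1/2$, and use the notation of the preceding proof with $\delta=1$. The choice $t=\tau(1+z_N/N)$ gives $V^*(x)\le(1+\beta/p+o(1))\tU$. For the reverse inequality, stop at time $0$ if $\zeta>z_1$, and also with a small independent probability $\ve$. Otherwise stop at the first crossing, and at the latest at $1+(z_1+1)/N$. The last paragraph of the proof of Theorem \ref{th1} shows that this random time is admissible and attains the bound up to the factor $1-\ve$. So $V^*(x)$ is asymptotic to the right side of \eqref{free} with $\delta=1$, and Theorem \ref{th2} gives the remaining claims. \QED

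\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Anulova, S.V. (1980). Markov times with given distribution for a Wiener process. \emph{Theory Probab. Appl.} 25, 362--366.

Arendarczyk, M., and D\c{e}bicki, K. (2011). Asymptotics of supremum distribution of a Gaussian process over a Weibullian time. \emph{Bernoulli} 17, 194--210.

Beiglb\"ock, M., Eder, M., Elgert, C., and Schmock, U. (2018). Geometry of distribution-constrained optimal stopping problems. \emph{Probab. Theory Related Fields} 172, 71--101.

Berestycki, J., Penington, S., and Tough, O. (2025). Convergence and front position for an FKPP-type free boundary problem. arXiv:2511.23457.

Bovier, A., and Kurkova, I. (2004). Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40, 481--495.

Ekstr\"om, E., and Janson, S. (2016). The inverse first-passage problem and optimal stopping. \emph{Ann. Appl. Probab.} 26, 3154--3177.

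Ferrari, P.L., and Spohn, H. (2005). Constrained Brownian motion: fluctuations away from circular and parabolic barriers. \emph{Ann. Probab.} 33, 1302--1325.

Gripenberg, G., and Norros, I. (1996). On the prediction of fractional Brownian motion. \emph{J. Appl. Probab.} 33, 400--410.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields} 81, 79--109.

Hashorva, E., and Weng, Z. (2014). Tail asymptotic of Weibull-type risks. \emph{Statistics} 48, 1155--1165.

Maillard, P., and Zeitouni, O. (2016). Slowdown in branching Brownian motion with inhomogeneous variance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52, 1144--1160.

Mallein, B. (2015). Maximal displacement of a branching random walk in time-inhomogeneous environment. \emph{Stochastic Process. Appl.} 125, 3958--4019.

Mandelbrot, B.B., and Van Ness, J.W. (1968). Fractional Brownian motions, fractional noises and applications. \emph{SIAM Rev.} 10, 422--437.

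Pipiras, V., and Taqqu, M.S. (2002). Deconvolution of fractional Brownian motion. \emph{J. Time Ser. Anal.} 23, 487--501.

Piterbarg, V.I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields.} American Mathematical Society, Providence.
}

\end{document}
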